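\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cb}{c_{\mathsf{b}}}
\newcommand{\db}{d^{\mathsf{b}}}
\newcommand{\Cc}{C^{\star}_{\mathsf{clipped}}}
\newcommand{\Tpe}{\widehat{\mathcal{T}}_{\mathsf{pe}}}
\newcommand{\Qpe}{\widehat{Q}_{\mathsf{pe}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\sh}{\widehat{\sigma}}
\newcommand{\Nt}{N^{\mathsf{trim}}}
\newcommand{\Na}{N^{\mathsf{aux}}}
\newcommand{\Nm}{N^{\mathsf{main}}}

\title{A Short Proof of the Optimal Sample Complexity Bound for\\ Model-Based Offline Reinforcement Learning}
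\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) asks for a good policy from a fixed dataset that may cover only part of the environment. Li, Shi, Chen, Chi and Wei proved that, in a $\gamma$-discounted Markov decision process (MDP) with $S$ states and clipped concentrability coefficient $\Cc$, pessimistic value iteration finds an $\varepsilon$-optimal policy from
\[
\frac{S\Cc}{(1-\gamma)^3\varepsilon^2}
\]
samples, up to a logarithmic factor, for every $\varepsilon\in(0,\frac{1}{1-\gamma}]$. Their proof handles the reuse of samples with a family of absorbing MDPs, a covering argument and several perturbation bounds.

We give a short, self-contained proof of this theorem, for the same algorithm, that needs none of these devices. It rests on one observation: if two sup-norm contractions differ in a single coordinate, then their difference has the same sign at both fixed points. A comparison that holds with high probability at each deterministic vector therefore holds with at least that probability at the empirical fixed point.
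\end{abstract}

\section{Introduction}

In many applications of reinforcement learning, new experiments are costly or unsafe, while records of past decisions are available. Offline RL studies what can be learned from such records alone. The usual response to their uneven coverage is \emph{pessimism}: each estimated value is lowered by a penalty that reflects its uncertainty \citep{jin2021,rashidinejad2021}. For tabular discounted MDPs, the main theorem of \citet[Theorem~1]{li2024} shows that value iteration with a Bernstein-style penalty, called VI-LCB, attains the minimax sample complexity up to a logarithmic factor at every accuracy level. This paper is about how simply that theorem can be proved.

\subsection{Challenge: statistical dependency from sample reuse}

A proof of pessimism must show that the penalty dominates the error $(\Ph_{s,a}-P_{s,a})\widehat V$, where $\Ph_{s,a}$ is an empirical transition row and $\widehat V$ is the computed value function. For a deterministic vector, this follows from Bernstein's inequality. But $\widehat V$ is computed from $\Ph_{s,a}$. A bound that is uniform over all vectors loses a factor $S$, and fresh samples in each iteration lose a factor $\frac1{1-\gamma}$.

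\subsection{Limitations of prior proofs}

\paragraph{Absorbing MDPs and a net.} Following \citet{agarwal2020}, the proof of \citet{li2024} makes the state $s$ absorbing with a reward $u$. It then identifies a data-dependent $u$ that reproduces the empirical fixed point, proves concentration on a net of values of $u$, and transfers the result through perturbation bounds for values, variances and penalties. The recent monograph of \citet{chen2026} also takes the leave-one-out route to this theorem.

\paragraph{Absorbing MDPs and bracketing.} \citet{zurek2026} removed the net for the unpenalized plug-in method with a generative model. They keep the absorbing MDPs, add auxiliary MDPs in which a given action is active or inactive, and use a monotone scalar Bellman residual to control the deviation by its values at two endpoints. The backups they treat are linear in the value vector, whereas those of VI-LCB are not.

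\medskip\noindent This leaves the following question.
\begin{quote}
\emph{Can the optimal guarantee for VI-LCB be derived from the contraction property and concentration at a fixed vector, without any absorbing MDP?}
\end{quote}

\subsection{Main contributions}

We show that it can. Table~\ref{tab} compares the resulting proof with the original one.
\begin{itemize}
\item \emph{Decoupling by a single swap.} We replace one empirical backup by the deterministic function with which we want to compare it. The new fixed point is independent of the removed backup, and the comparison has exactly the same outcome at the old and new fixed points (Lemma~\ref{lem:swap}). The proof takes a few lines and uses neither monotonicity nor any MDP structure.
\item \emph{A variance term without a square root.} The lower comparison function is chosen to be affine in the variance. The error bound then follows from one linear inequality.
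\item \emph{Full strength.} The algorithm, the range of parameters and the success probability are those of \citet[Theorem~1]{li2024}. The constants and the logarithmic factor are somewhat smaller. The only concentration results we quote for it are the Bernstein and Chernoff inequalities.
\end{itemize}
Appendix~\ref{app:finite}, which the main proof does not use, treats the companion upper bound for finite-horizon MDPs. We do not revisit the minimax lower bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
task & \citet{li2024} & this paper\\
\midrule
decoupling a row & absorbing MDPs on a net of rewards & one swap per inequality\\
returning to the fixed point & value, variance and penalty perturbations & equality of two signs\\
contraction & derivatives in three regimes & one covariance bound\\
summing the penalties & two classes of states, Cauchy--Schwarz & one linear inequality\\
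\bottomrule
\end{tabular}
\caption{The two proofs of the discounted upper bound.}\label{tab}
\end{table}

\subsection{Notation}

We write $H:=\frac1{1-\gamma}$ and $[x]_+:=\max\{x,0\}$, and we set $0/0=0$. Products, squares and inequalities of vectors are entrywise, as is the addition of a scalar to a vector. For a probability row vector $p$, let $\Var_p(V):=p(V^2)-(pV)^2$. Lipschitz constants of functions of a vector refer to $\|\cdot\|_\infty$.

\section{Algorithm and theory: discounted infinite-horizon MDPs}

\subsection{Models and assumptions}

\paragraph{The MDP.} The state space $\cS$ and the action space $\cA$ have sizes $S$ and $A$. The rewards $r(s,a)\in[0,1]$ are known, the transition rows $P_{s,a}$ are unknown, and $\gamma\in[\frac12,1)$. A deterministic policy $\pi$ has reward vector $r^\pi$, transition matrix $P^\pi$ and value $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. Fix a deterministic optimal policy $\pi^\star$, and write $r^\star,P^\star,V^\star$ for its reward, transition matrix and value. Given an initial distribution $\rho$, put
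\[
V^\pi(\rho):=\langle\rho,V^\pi\rangle,\qquad (d^\star)^\top:=(1-\gamma)\rho^\top(I-\gamma P^\star)^{-1}.
\]
The occupancy $d^\star$ is a probability vector, and by its definition
\begin{equation}\label{eq:flow}
\langle d^\star,f-\gamma P^\star f\rangle=(1-\gamma)\langle\rho,f\rangle\qquad\text{for all }f\in\mathbb R^{\cS}.
\end{equation}

\paragraph{Offline data.} We observe $N$ independent triples $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\db$ and $s_i'\sim P_{s_i,a_i}$. Coverage is measured by
\[
\Cc:=\max_s\frac{\min\{d^\star(s),1/S\}}{\db(s,\pi^\star(s))}\ \le\ C^\star:=\max_s\frac{d^\star(s)}{\db(s,\pi^\star(s))}.
\]
Some state has $d^\star(s)\ge1/S$, so $S\Cc\ge1$.

\subsection{Algorithm: VI-LCB}

\paragraph{The penalized empirical backup.} Let $N(s,a)$ be the number of samples from $(s,a)$, and let $\Ph_{s,a}$ be the empirical law of their next states (uniform if there are none). For a constant $\cb>0$ and $\delta\in(0,1)$, set
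\[
L:=\log\frac{NH}{\delta},\qquad \beta_{s,a}:=\min\Big\{1,\frac{\cb L}{N(s,a)}\Big\},
\]
with $\beta_{s,a}=1$ when $N(s,a)=0$. The penalty and the backup are
\begin{align}
b(s,a;V)&:=\min\Big\{\max\Big\{\sqrt{\beta_{s,a}\Var_{\Ph_{s,a}}(V)},\ 2\beta_{s,a}H\Big\},\ H\Big\}+\frac5N,\label{eq:penalty}\\
F_{s,a}(V)&:=\big[r(s,a)+\gamma\Ph_{s,a}V-b(s,a;V)\big]_+.\notag
\end{align}
This is exactly the penalty of \citet{li2024}. They do not truncate $\beta_{s,a}$ at $1$, but both versions equal $H+5/N$ whenever the truncation is active.

\paragraph{Value iteration.} Let $V_Q(s):=\max_aQ(s,a)$ and $\Tpe(Q)(s,a):=F_{s,a}(V_Q)$. VI-LCB starts from $\widehat Q_0=0$, computes $\widehat Q_\tau=\Tpe(\widehat Q_{\tau-1})$ for $\tau\le\tau_{\max}$, and returns any $\pih$ with $\pih(s)\in\arg\max_a\widehat Q_{\tau_{\max}}(s,a)$.

The next lemma, proved in Appendix~\ref{app:lip}, covers $F_{s,a}$ and the functions with which we shall compare it.

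\begin{lemma}\label{lem:lip}
Let $p$ be a probability vector, let $r\in[0,1]$, and let $\phi:[0,\infty)\to[0,\infty)$ be $\frac1{4H}$-Lipschitz. Then $V\mapsto[r+\gamma pV-\phi(\Var_p(V))]_+$ is a $\gamma$-Lipschitz map from $[0,H]^{\cS}$ to $[0,H]$.
\end{lemma}

The function $v\mapsto\max\{\sqrt{\beta v},2\beta H\}$ is constant up to $v=4\beta H^2$ and has slope at most $\frac1{4H}$ afterwards. Capping it and adding a constant preserve this bound, so Lemma~\ref{lem:lip} applies to $F_{s,a}$. Since $Q\mapsto V_Q$ is $1$-Lipschitz, $\Tpe$ is a $\gamma$-contraction of $[0,H]^{\cS\times\cA}$. Its fixed point $\Qpe$ satisfies
\begin{equation}\label{eq:opt}
\|\widehat Q_{\tau_{\max}}-\Qpe\|_\infty\le\gamma^{\tau_{\max}}H\le1/N\qquad\text{if }\tau_{\max}\ge H\log(NH).
\end{equation}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:main}
Let $\gamma\in[\frac12,1)$, $\delta\in(0,1)$ and $\varepsilon\in(0,\frac1{1-\gamma}]$. Run VI-LCB with $\cb\ge27$ and $\tau_{\max}\ge\frac1{1-\gamma}\log\frac N{1-\gamma}$. If
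\begin{equation}\label{eq:N}
N\ge\frac{520\,\cb\,S\Cc\log\frac{N}{(1-\gamma)\delta}}{(1-\gamma)^3\varepsilon^2},
\end{equation}
then $V^\star(\rho)-V^{\pih}(\rho)\le\varepsilon$ with probability at least $1-2\delta$. In particular, the same is true with $C^\star$ in place of $\Cc$.
\end{theorem}

\begin{remark}
This implies Theorem~1 of \citet{li2024}, whose explicit form has $\cb\ge144$, the constant $21000\,\cb$, and the larger logarithm $\log\frac{NS}{(1-\gamma)\delta}$.
\end{remark}

\section{Related works}

\paragraph{Pessimism in offline RL.} \citet{rashidinejad2021} analyzed VI-LCB under single-policy concentrability, with sample splitting and a Hoeffding-style penalty. The algorithm above, the clipped coefficient and the optimal rate are due to \citet{li2024}. Later variants include a distributionally robust method that is asymptotically optimal \citep{wang2024}, an average-reward method \citep{zurek2025}, and a KL-regularized method, also analyzed by leave-one-out \citep{liu2026}.

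\paragraph{Leave-one-out analysis.} The idea of comparing the empirical value function with one that is independent of a given row comes from \citet{agarwal2020}, and was developed by \citet{li2020}. Lemma~\ref{lem:swap} is a leave-one-out argument in this sense. Its closest predecessor is the work of \citet{zurek2026}, who showed that a scalar residual comparison can replace the net. The deterministic half of Lemma~\ref{lem:swap} is a nonlinear relative of a fact from policy iteration: two policies that differ in one state have comparable values \citep{mansour1999}. What we add is to swap in the \emph{confidence bound itself}, so that the event of interest transfers exactly.

\paragraph{Other ingredients.} For the penalty \eqref{eq:penalty}, the contraction property is Lemma~1 of \citet{li2024}. Taking a maximum of two terms to keep a Bernstein-style backup monotone goes back to \citet{zhang2021}. Lemma~\ref{lem:bern} is a standard empirical Bernstein bound \citep[cf.][]{maurer2009}. Step~2 below is the usual pessimism argument. Step~3 shortens the self-bounding argument of \citet{li2024}, which descends from the total variance bound of \citet{azar2013}. All of these are proved here in the form we use.

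\section{Analysis: discounted infinite-horizon MDPs}

\subsection{Preliminary facts}

\paragraph{Swapping one coordinate.} The following lemma is the whole decoupling argument. Our random functions have finitely many realizations, so measurability is not an issue.

\begin{lemma}\label{lem:swap}
Let $\mathcal X=[0,H]^J$ for a finite set $J$. Let $\Phi_j:\mathcal X\to[0,H]$, $j\in J$, be independent random $\gamma$-Lipschitz functions, and let $x$ be the fixed point of $\Phi=(\Phi_j)_{j\in J}$. For every $i\in J$ and every deterministic $\gamma$-Lipschitz function $g:\mathcal X\to[0,H]$,
\[
\PP\{\Phi_i(x)>g(x)\}\le\sup_{z\in\mathcal X}\PP\{\Phi_i(z)>g(z)\}.
\]
The same holds with $<$ in place of $>$ on both sides.
\end{lemma}

\begin{proof}
Replace $\Phi_i$ by $g$, and let $y$ be the fixed point of the resulting contraction. Then $y$ is independent of $\Phi_i$. Put $t:=x_i-y_i=\Phi_i(x)-g(y)$. For $j\ne i$ we have $|x_j-y_j|=|\Phi_j(x)-\Phi_j(y)|\le\gamma\|x-y\|_\infty$, which forces $\|x-y\|_\infty=|t|$. Hence the two numbers
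\[
\Phi_i(x)-g(x)=t+g(y)-g(x),\qquad \Phi_i(y)-g(y)=t+\Phi_i(y)-\Phi_i(x)
\]
lie within $\gamma|t|$ of $t$. They are therefore both positive, both negative or both zero. So the event at $x$ equals the corresponding event at $y$, and conditioning on $y$ gives the bound.
\end{proof}

\paragraph{Concentration at a fixed vector.} The second fact follows from two applications of Bernstein's inequality; see Appendix~\ref{app:bern}.

\begin{lemma}\label{lem:bern}
Let $\widehat p$ be the empirical law of $n$ independent draws from $p$. Fix $V\in[0,H]^{\cS}$ and $\beta\in(0,1]$, and put $\sigma:=\sqrt{\Var_p(V)}$ and $\sh:=\sqrt{\Var_{\widehat p}(V)}$. With probability at least $1-4e^{-n\beta/9}$,
\[
|(\widehat p-p)V|\le\tfrac12\sqrt\beta\,\sh+\beta H\qquad\text{and}\qquad|\sh-\sigma|\le\sqrt\beta\,H.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $W:=V_{\Qpe}\in[0,H]^{\cS}$ and $\lambda:=\frac{\varepsilon}{16H^2}\le\frac1{16H}$.

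\paragraph{Step 1: placing the fixed point between two population backups.} Condition on $(s_i,a_i)_{i\le N}$. The numbers $\beta_{s,a}$ are then deterministic, and the functions $F_{s,a}$ are independent. Define
\begin{gather*}
e_{s,a}(V):=\lambda\Var_{P_{s,a}}(V)+\frac{2\beta_{s,a}}{\lambda}+\frac5N,\\
G^+_{s,a}(V):=r(s,a)+\gamma P_{s,a}V,\qquad G^-_{s,a}(V):=\big[G^+_{s,a}(V)-e_{s,a}(V)\big]_+.
\end{gather*}
By Lemma~\ref{lem:lip}, both $G^\pm_{s,a}$ are $\gamma$-Lipschitz with values in $[0,H]$.

Fix $(s,a)$ and a deterministic $V\in[0,H]^{\cS}$, and abbreviate $\beta=\beta_{s,a}$ and $\sigma^2=\Var_{P_{s,a}}(V)$. Consider the inequalities
\begin{equation}\label{eq:b}
|(\Ph_{s,a}-P_{s,a})V|\ \le\ b(s,a;V)-\frac5N\ \le\ \sqrt\beta\,\sigma+2\beta H.
\end{equation}
If $\beta=1$, the middle term is $H$, and \eqref{eq:b} holds surely for all $V$. If $\beta<1$, then $N(s,a)\beta\ge27L$. In this case \eqref{eq:b} holds on the event of Lemma~\ref{lem:bern}, because $\frac12\sqrt\beta\,\sh+\beta H\le\max\{\sqrt\beta\,\sh,2\beta H\}$ and the left side of \eqref{eq:b} never exceeds $H$. Since $e^{-L}\le\frac{\delta}{2N}\le\frac12$, the failure probability is at most $4e^{-3L}\le\frac\delta{2N}$.

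As $2\sqrt\beta\,\sigma\le\lambda\sigma^2+\beta/\lambda$ and $4\beta H\le\beta/\lambda$, the inequalities \eqref{eq:b} imply
\[
G^-_{s,a}(V)\le F_{s,a}(V)\le G^+_{s,a}(V).
\]
Apply Lemma~\ref{lem:swap} to each of these two comparisons, with $\Phi=\Tpe$, $i=(s,a)$ and $g(Q)=G^\pm_{s,a}(V_Q)$. Each then fails at $V=W$ with probability at most $\frac\delta{2N}$. At most $N$ pairs have $\beta_{s,a}<1$, and $F_{s,a}(W)=\Qpe(s,a)$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
r(s,a)+\gamma P_{s,a}W-e_{s,a}(W)\ \le\ \Qpe(s,a)\ \le\ r(s,a)+\gamma P_{s,a}W\qquad\text{for all }(s,a).
\end{equation}
Steps 2 and 3 are deterministic consequences of \eqref{eq:sandwich}.

\paragraph{Step 2: bounding $V^{\pih}$ from below.} By \eqref{eq:opt} and the greedy choice of $\pih$, we have $\Qpe(s,\pih(s))\ge W(s)-2/N$. The upper bound in \eqref{eq:sandwich} then gives $(I-\gamma P^{\pih})W\le r^{\pih}+2/N$. The matrix $(I-\gamma P^{\pih})^{-1}$ is nonnegative with row sums $H$, so
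\begin{equation}\label{eq:pess}
W\le V^{\pih}+2H/N.
\end{equation}

\paragraph{Step 3: bounding $V^\star-W$.} Define
\[
v(s):=\Var_{P_{s,\pi^\star(s)}}(W),\qquad\beta^\star(s):=\beta_{s,\pi^\star(s)},\qquad e:=\lambda v+\frac{2\beta^\star}{\lambda}+\frac5N,\qquad E:=\langle d^\star,e\rangle.
\]
The lower bound in \eqref{eq:sandwich} gives
\begin{equation}\label{eq:sub}
W\ge r^\star+\gamma P^\star W-e.
\end{equation}
So $f=V^\star-W$ satisfies $f-\gamma P^\star f\le e$, and \eqref{eq:flow} yields
\begin{equation}\label{eq:gap}
\langle\rho,V^\star-W\rangle\le HE.
\end{equation}

To bound $E$, let $U:=H-W\in[0,H]^{\cS}$, which has the same variances as $W$. By \eqref{eq:sub} and $r^\star\ge0$, we have $U-\gamma P^\star U\le1+e$. Multiplying by $U+\gamma P^\star U\in[0,2H]^{\cS}$ gives $U^2-(\gamma P^\star U)^2\le2H(1+e)$. Therefore
\[
\gamma v\ \le\ \gamma P^\star(U^2)-(\gamma P^\star U)^2\ \le\ \gamma P^\star(U^2)-U^2+2H(1+e).
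\]
By \eqref{eq:flow}, $\langle d^\star,\gamma P^\star(U^2)-U^2\rangle\le0$. Since $\gamma\ge\frac12$, it follows that $\langle d^\star,v\rangle\le4H(1+E)$, and hence
\[
E\le4\lambda H(1+E)+\frac2\lambda\langle d^\star,\beta^\star\rangle+\frac5N.
\]
Because $4\lambda H\le\frac12$, this gives $E\le8\lambda H+\frac4\lambda\langle d^\star,\beta^\star\rangle+\frac{10}N$. Combining it with \eqref{eq:pess}, \eqref{eq:gap} and the value of $\lambda$, we obtain
\begin{equation}\label{eq:almost}
V^\star(\rho)-V^{\pih}(\rho)\le\frac\varepsilon2+\frac{64H^3}{\varepsilon}\langle d^\star,\beta^\star\rangle+\frac{12H}{N}.
\end{equation}

\paragraph{Step 4: using concentrability.} With probability at least $1-\delta$,
\begin{equation}\label{eq:counts}
\db(s,a)\,\beta_{s,a}\le2\cb L/N\qquad\text{for all }(s,a).
\end{equation}
Indeed, this is automatic when $N\db(s,a)\le2\cb L$. There are at most $N$ other pairs. For each of them, the Chernoff bound gives $\PP\{N(s,a)<\frac12N\db(s,a)\}\le e^{-N\db(s,a)/8}\le e^{-L}\le\delta/N$.

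By the definition of $\Cc$, we have $d^\star(s)\le\Cc\,(1+Sd^\star(s))\,\db(s,\pi^\star(s))$. Multiplying by $\beta^\star(s)$, using \eqref{eq:counts} and summing over $s$ gives
\begin{equation}\label{eq:cover}
\langle d^\star,\beta^\star\rangle\le4\cb S\Cc L/N.
\end{equation}
Insert this into \eqref{eq:almost}, and recall that $\varepsilon\le H$, $S\Cc\ge1$ and $HL\ge2\log2>1$. With probability at least $1-2\delta$,
\[
V^\star(\rho)-V^{\pih}(\rho)\le\frac\varepsilon2+\frac{(256\cb+12)H^3S\Cc L}{\varepsilon N}\le\varepsilon,
\]
where the last inequality follows from \eqref{eq:N}. \qed

\section{Discussion}

Reusing samples across iterations costs nothing in the comparisons that the analysis of VI-LCB needs. One consequence concerns the logarithm. Each union bound above ranges over at most $M:=\min\{N,SA\}$ pairs, so the proof needs only $L\ge\log(2M/\delta)$. Theorem~\ref{thm:main} therefore remains true if $\log(2SA/\delta)$ replaces $L$ in both the penalty and \eqref{eq:N}. This logarithm is free of $\varepsilon$ and $\gamma$, like the one obtained by \citet{zurek2026} with a generative model.

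Lemma~\ref{lem:swap} does not use the form of the backups, so it may also help with robust or regularized Bellman operators. It does require independent rows, and so it does not apply directly to data from a single trajectory.

\appendix

\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

The values lie in $[0,H]$ because $1+\gamma H=H$. Given $U,V\in[0,H]^{\cS}$, put $m:=\|U-V\|_\infty$, $D:=V-U+m\ge0$ and $Z:=U+V\in[0,2H]^{\cS}$. The difference $\Var_p(V)-\Var_p(U)$ is the covariance of $D$ and $Z$ under $p$, so
\[
|\Var_p(V)-\Var_p(U)|=\big|p\big(D\,(Z-pZ)\big)\big|\le2H\,pD.
\]
Since $\gamma\ge\frac12$, it follows that
\[
\gamma p(U-V)-\phi(\Var_p(U))+\phi(\Var_p(V))\le\gamma(m-pD)+\tfrac12\,pD\le\gamma m.
\]
The same bound holds with $U$ and $V$ exchanged, and $[\cdot]_+$ is $1$-Lipschitz. \qed

\subsection{Proof of Lemma~\ref{lem:bern}}\label{app:bern}

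We use Bernstein's inequality in the following form \citep[Chapter~2]{blm2013}. Suppose $n$ i.i.d.\ centered variables have absolute value at most $B$ and variance at most $w^2$. Then their average has absolute value at most $\sqrt2\,wu+\frac23Bu^2$ with probability at least $1-2e^{-nu^2}$.

Take $u:=\sqrt\beta/3\le\frac13$ and $X:=V-pV$. Put $m:=\widehat pX$ and $\omega:=\sqrt{\widehat p(X^2)}=\sqrt{\sh^2+m^2}$. Apply the inequality to $X$ and to $X^2-\sigma^2$, whose variance is at most $H^2\sigma^2$. With probability at least $1-4e^{-n\beta/9}$,
\begin{equation}\label{eq:two}
|m|\le\sqrt2\,\sigma u+\tfrac23Hu^2,\qquad|\omega^2-\sigma^2|\le\sqrt2\,H\sigma u+\tfrac23H^2u^2.
\end{equation}
The second bound implies $|\omega-\sigma|\le2Hu$. This is clear if $\omega+\sigma\le2Hu$; otherwise, dividing by $\omega+\sigma$ gives $|\omega-\sigma|\le(\sqrt2+\frac13)Hu$. The first bound and $\sigma\le H/2$ imply $|\sh-\omega|\le|m|\le Hu$. Hence $|\sh-\sigma|\le3Hu=\sqrt\beta\,H$. Substituting $\sigma\le\sh+3Hu$ into \eqref{eq:two} gives
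\[
|m|\le\sqrt2\,\sh u+5Hu^2\le\tfrac12\sqrt\beta\,\sh+\beta H.\tag*{\qed}
\]

\section{Episodic finite-horizon MDPs}\label{app:finite}

Here backward induction and the subsampling scheme of \citet{li2024} provide the independence, so Lemma~\ref{lem:swap} is not needed. The rest of the argument carries over.

\paragraph{Model and algorithm.} In this appendix $H$ is the horizon, with kernels $P_h$ and rewards $r_h\in[0,1]$. The data are $K$ i.i.d.\ trajectories ($K$ even) of a Markov policy $\pi^{\mathsf b}$ with occupancies $\db_h$. Let $d_h^\star$ be the law of the state at step $h$ under $\pi^\star$, started from $\rho$, and let $\Cc:=\max_{s,h}\min\{d^\star_h(s),1/S\}/\db_h(s,\pi_h^\star(s))$.

Algorithm~3 of \citet{li2024} splits the trajectories into a main half and an auxiliary half, with visit counts $\Nm_h(s)$ and $\Na_h(s)$. With $\ell:=\log(HS/\delta)$, let $\Nt_h(s)$ be the integer part of $[\Na_h(s)-10\sqrt{\Na_h(s)\ell}\,]_+$. The algorithm keeps $\min\{\Nt_h(s),\Nm_h(s)\}$ randomly chosen main transitions from each $(s,h)$. Let $N$, $N_h(s,a)$ and $\Ph_h$ be the size, counts and empirical kernels of the kept sample, and put $\beta_{h,s,a}:=\min\{1,\cb\log(NH/\delta)/N_h(s,a)\}$, equal to $1$ for a zero count. Starting from $\widehat V_{H+1}=0$, it computes
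\begin{align*}
b_h(s,a)&=\min\Big\{\sqrt{\beta_{h,s,a}\Var_{\Ph_{h,s,a}}(\widehat V_{h+1})}+\beta_{h,s,a}H,\ H\Big\},\\
\widehat Q_h(s,a)&=\big[r_h(s,a)+\Ph_{h,s,a}\widehat V_{h+1}-b_h(s,a)\big]_+,\qquad\widehat V_h(s)=\max_a\widehat Q_h(s,a),
\end{align*}
and returns a greedy policy $\pih$. By induction, $0\le\widehat V_h\le H+1-h$.

\begin{theorem}\label{thm:finite}
Let $\cb\ge27$, $\delta\in(0,1)$, $\varepsilon\in(0,H]$ and $\iota:=\log(KHS/\delta)$. If $K\ge8000\,\cb H^3S\Cc\,\iota/\varepsilon^2$, then $V_1^\star(\rho)-V_1^{\pih}(\rho)\le\varepsilon$ with probability at least $1-3\delta$.
\end{theorem}

\begin{remark}
Theorem~3 of \citet{li2024} has $\log(KH/\delta)$ in place of $\iota$. The two agree within a factor $2$ when $K\ge S$. In general, some dependence on $\log S$ is needed for this algorithm: adding unreachable states keeps $S\Cc$ bounded, while all data are discarded once $100\ell\ge K/2$.
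\end{remark}

\begin{proof}
We may assume $\delta\le\frac13$.

\emph{Step 1: independence.} As in \citet{li2024}, pad the kept sample with fresh draws until it has exactly $\Nt_h(s)$ transitions from each $(s,h)$. Condition on the auxiliary half. Given also the main trajectories up to their states at step $h$ and the padded sample before step $h$, the padded transitions at step $h$ are independent draws $a\sim\pi^{\mathsf b}_h(\cdot\,|\,s)$, $s'\sim P_{h,s,a}$. Their number and law do not depend on that past, so all padded transitions are independent.

To bound the probability of padding at $(s,h)$, pair the trajectories of the two halves. Let $m$ count the pairs in which exactly one trajectory visits $(s,h)$. Given $m$, the difference $\Na_h(s)-\Nm_h(s)$ is a sum of $m$ independent uniform signs. Padding forces $m\le2\Na_h(s)$, and forces this sum to exceed $10\sqrt{\Na_h(s)\ell}\ge\sqrt{50m\ell}$. By Hoeffding's inequality, this has probability at most $e^{-25\ell}\le\delta/(HS)$. At a cost of $\delta$, we may therefore analyze the padded sample.

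\emph{Step 2: counts.} At most $KH$ triples have $K\db_h(s,a)>60\cb\iota$. Fix one, and note that $60\cb\ge1600$. By two Chernoff bounds, the following holds outside an event of probability $2e^{-K\db_h(s,a)/80}\le\delta/(KH)$. First, $\Na_h(s)\ge K\db_h(s)/4\ge400\iota$, which gives $\Nt_h(s)\ge\lfloor\Na_h(s)/2\rfloor\ge K\db_h(s)/10$. Second, $N_h(s,a)\ge K\db_h(s,a)/20$. Also $\log(NH/\delta)\le2\iota$, since $N\le KH$. So, with probability at least $1-\delta$, every triple satisfies $\db_h(s,a)\beta_{h,s,a}\le60\cb\iota/K$. Writing $\beta_h^\star(s):=\beta_{h,s,\pi_h^\star(s)}$, the computation leading to \eqref{eq:cover} gives
\[
B:=\sum_h\langle d_h^\star,\beta_h^\star\rangle\le120\,\cb HS\Cc\,\iota/K.
\]

\emph{Step 3: the error bound.} Given the counts, $\widehat V_{h+1}$ is independent of $\Ph_h$. Apply Lemma~\ref{lem:bern} to the at most $N$ triples with $\beta_{h,s,a}<1$; each fails with probability at most $4(\delta/(NH))^3\le\delta/N$. With probability at least $1-\delta$, every triple then satisfies \eqref{eq:b} at $V=\widehat V_{h+1}$, with $b_h(s,a)$ as the middle term. Put $\lambda:=\varepsilon/(8H^2)$, $v_h(s):=\Var_{P_{h,s,\pi_h^\star(s)}}(\widehat V_{h+1})$ and $e_h:=\lambda v_h+2\beta_h^\star/\lambda$. As in the main proof,
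\[
\widehat Q_h(s,a)\le r_h(s,a)+P_{h,s,a}\widehat V_{h+1},\qquad\widehat V_h\ge r_h^\star+P_h^\star\widehat V_{h+1}-e_h.
\]
By backward induction, the first inequality gives $V_1^{\pih}\ge\widehat V_1$, and the second gives $\langle\rho,V_1^\star-\widehat V_1\rangle\le E:=\sum_h\langle d_h^\star,e_h\rangle$.

The vectors $U_h:=H+1-h-\widehat V_h\in[0,H]^{\cS}$ satisfy $U_h-P_h^\star U_{h+1}\le1+e_h$. Multiplying by $U_h+P_h^\star U_{h+1}$ gives
\[
v_h\le P_h^\star(U_{h+1}^2)-U_h^2+2H(1+e_h).
\]
Summing against $d_h^\star$ telescopes, and $U_{H+1}=0$, so $\sum_h\langle d_h^\star,v_h\rangle\le2H^2+2HE$. Thus $E\le2\lambda H^2+\frac12E+2B/\lambda$, that is, $E\le\frac\varepsilon2+32H^2B/\varepsilon\le\varepsilon$.
\end{proof}

\end{document}
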